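# Decentralized Control and Stabilization of Discrete-time Mean-Field Systems under Independent, Privately Observed Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear quadratic (LQ) control of a discrete-time mean-field system with multiplicative noise and any number of controllers. Qi, Liu, Zhang and Lv considered the finite horizon problem in which controller $i$ learns the noise history with the fixed delay $i$. Here the noise history reaches each controller over its own finite-state Markov link, which may delay, reorder or lose packets. The links are independent and each controller observes only its own, so the delays may be unbounded and the information sets need not be nested. Under the usual definiteness conditions on the weights, we obtain the unique optimal finite horizon strategy from symmetric Riccati equations whose order grows linearly with the number of controllers. For time-invariant data, stationary links and positive definite state weights, we also solve the infinite horizon problem. If, in addition, every link either has a constant delay or is lossy with positive transition probabilities, then finitely many algebraic Riccati equations determine stabilizability, although the optimal cost need not be a semialgebraic function of the data.

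**Keywords:** mean-field system, asymmetric information control, random delay, Riccati equation, stabilization

## 1 Introduction

In a mean-field system, the expectations of the state and of the inputs enter the dynamics and the cost. The LQ theory of such systems was developed in [2] for continuous time and in [3] for discrete time. It has been extended to Markov jump parameters [4] and to an input delay [5]. These works have a single controller.

Less is known for several controllers with different information. For multiplicative noise without mean-field terms, Qi, Xie and Zhang [6] treated different fixed delays on a finite horizon. Stabilization was studied in [7] for two controllers with nested information, and in [8] for several input channels with different delays. Qi, Liu, Zhang and Lv [1] added mean-field terms to the model of [6]. In their main theorem the horizon is finite, controller $i$ knows the noise history with the fixed delay $i$, and the strategy is expressed through asymmetric Riccati equations subject to an invertibility condition. They leave the infinite horizon for future work. In all these papers the information sets form a chain.

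For additive noise and state feedback, fixed delays on a graph were treated in [9], varying delays between two players in [10], and lossy links in [11]. Both [10] and [11] assume acknowledgments, and [10] lists the case of an unknown global delay regime as future work. We study this case in the information model of [1], where the transmitted data are the initial state and the noise. We know of no earlier solution of this problem.

The contributions are as follows.

1. Theorem 1 solves the problem of [1] for arbitrary independent, privately observed, finite-state Markov links. The Riccati equations are symmetric and need no invertibility condition. The setting of [1] is the case of one-state links.
2. Theorem 2 solves the infinite horizon problem for time-invariant data, stationary links and positive definite state weights.
3. Suppose also that each link is constant, or lossy with positive transition probabilities. Theorem 3 shows that the lossy controllers contribute to stabilizability exactly the sum of the subspaces that they can regulate separately. This gives a criterion with finitely many equations. Proposition 1 shows that the optimal cost admits no finite algebraic description in general.

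Several ingredients are borrowed. Orthogonal decompositions by the age of information appear in [1, 6, 8, 9]. A mode-wise decomposition of mean-field problems appears in [4], mode-coupled Riccati equations are classical [13], and a common Riccati equation is paired with local ones in [11]. The proof of Theorem 3 uses output-nulling subspaces [14] and a restarting argument of Datko type [16].

Section 2 states the problem and Section 3 proves existence. Section 4 derives the optimal strategies and the stabilizability criterion. Section 5 gives examples and Section 6 concludes. The theorems are proved in the Appendix.

**Notations:** For symmetric $M$, $|e|_M^2=e^TMe$. For a random vector, $\|\phi\|^2=\mathbb E|\phi|^2$. A process is in $\ell^2$ if $\sum_\tau\|\phi(\tau)\|^2<\infty$. Sums over $i$ run from $0$ to $h$. We put $\delta_s=1$ for $s=-1$ and $\delta_s=0$ otherwise.

## 2 Problem Formulation

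The system is
$$
\begin{aligned}
x(\tau+1)={}&Ax(\tau)+\bar A\,\mathbb Ex(\tau)+\sum_i\big[B_iv_i(\tau)+\bar B_i\mathbb Ev_i(\tau)\big]\\
&+\Big\{Cx(\tau)+\bar C\,\mathbb Ex(\tau)+\sum_i\big[D_iv_i(\tau)+\bar D_i\mathbb Ev_i(\tau)\big]\Big\}\omega(\tau),
\end{aligned}\tag{1}
$$
with $x(\tau)\in\mathbb R^n$, $v_i(\tau)\in\mathbb R^{m_i}$ and a square integrable initial state $x(0)=\beta$. The scalars $\omega(\tau)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Until Section 4.3, the coefficients and weights may depend on $\tau$.

Put $\mathcal H_s=\sigma\{\beta,\omega(0),\dots,\omega(s-1)\}$ for $s\ge0$, let $\mathcal H_s$ be trivial for $s<0$, and let $\mathcal H=\bigvee_s\mathcal H_s$.

Link $i$ consists of a Markov chain $\theta_i(\tau)$ on a finite set $S_i$, not necessarily homogeneous, and a delay function $d_i:S_i\to\{0,1,\dots,\infty\}$. At time $\tau$, controller $i$ observes $\theta_i(\tau)$ and receives a packet with the data generating $\mathcal H_{\tau-d_i(\theta_i(\tau))}$. The value $d_i=\infty$ means that nothing arrives. The most recent time stamp held by the controller is
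$$
r_i(\tau)=\max\Big\{-1,\ \max_{0\le t\le\tau}\big[t-d_i(\theta_i(t))\big]\Big\}.\tag{2}
$$
Write $\Theta_i(\tau)=\sigma\{\theta_i(0),\dots,\theta_i(\tau)\}$, and let $\Theta$ be generated by all the chains at all times.

**Assumption 1.** The initial state, the noise sequence and the chains $\theta_0,\dots,\theta_h$ are mutually independent. A strategy is admissible if each $v_i(\tau)$ is square integrable and measurable with respect to
$$
\mathcal F_i(\tau)=\Theta_i(\tau)\vee\sigma\big\{\beta\mathbf 1_{\{r_i(\tau)\ge0\}},\ \omega(j)\mathbf 1_{\{j<r_i(\tau)\}},\ j\ge0\big\}.\tag{3}
$$

The cost is
$$
\begin{aligned}
J_\Gamma(v)&=\sum_{\tau=0}^\Gamma c(\tau)+\mathbb E|x(\Gamma+1)|^2_\Phi+|\mathbb Ex(\Gamma+1)|^2_{\bar\Phi},\\
c(\tau)&=\mathbb E|x(\tau)|^2_Q+|\mathbb Ex(\tau)|^2_{\bar Q}+\sum_i\big(\mathbb E|v_i(\tau)|^2_{R_i}+|\mathbb Ev_i(\tau)|^2_{\bar R_i}\big).
\end{aligned}\tag{4}
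$$

**Assumption 2.** The matrices $Q$, $Q+\bar Q$, $\Phi$, $\Phi+\bar\Phi$ are positive semidefinite, and $R_i$, $R_i+\bar R_i$ are positive definite.

**Problem 1.** Minimize $J_\Gamma$ over all admissible strategies.

**Remark 1.** One-state chains with $d_i=i$ give the information pattern of [1]. There the inputs $v_i(\tau)$, $\tau<i$, are prescribed vectors. To cover this variant, append a coordinate equal to $1$ to the state, move the prescribed terms into $A$ and $C$, and set the input matrices of controller $i$ to zero for $\tau<i$. The model also includes i.i.d. delays, bursty losses and periodic schedules.

**Remark 2.** With random links, a controller knows neither what the others have received nor what they have done. Even a controller with the whole noise history cannot in general reconstruct $x(\tau)$. The theory of jump systems with an observed mode does not apply directly, because no controller observes the joint mode $(\theta_0,\dots,\theta_h)$.

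## 3 Existence of Optimal Decentralized Control Strategy

The information (3) does not depend on the inputs, so Problem 1 is a static team problem in the sense of Radner [12].

**Lemma 1.** Under Assumptions 1–2, Problem 1 has a unique solution.

*Proof.* The admissible strategies form a Hilbert space on which $J_\Gamma$ is a continuous quadratic functional. We have
$$
\mathbb E|\phi|_M^2+|\mathbb E\phi|^2_{\bar M}=\mathbb E|\phi-\mathbb E\phi|_M^2+|\mathbb E\phi|^2_{M+\bar M}.
$$
By Assumption 2, the quadratic part of $J_\Gamma$ therefore dominates a positive multiple of $\sum_{i,\tau}\|v_i(\tau)\|^2$. ∎

Define the *layers* of a square integrable random vector $\phi$ by
$$
\phi^{[-1]}=\mathbb E[\phi\mid\Theta],\qquad
\phi^{[s]}=\mathbb E[\phi\mid\mathcal H_s\vee\Theta]-\mathbb E[\phi\mid\mathcal H_{s-1}\vee\Theta],\quad s\ge0.\tag{5}
$$
If $\phi$ is $\mathcal H_\tau\vee\Theta$-measurable, then $\phi=\sum_{s=-1}^\tau\phi^{[s]}$. Different layers are orthogonal. Each layer is preserved under multiplication by bounded $\Theta$-measurable matrices. Since $\mathcal H$ and $\Theta$ are independent, it is also preserved under conditioning on $\mathcal H\vee\mathcal G$ for any $\mathcal G\subset\Theta$.

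**Lemma 2.** A square integrable $v_i(\tau)$ is $\mathcal F_i(\tau)$-measurable if and only if it is $\mathcal H_\tau\vee\Theta_i(\tau)$-measurable and $v_i^{[s]}(\tau)=0$ on $\{r_i(\tau)<s\}$ for every $s$.

*Proof.* Measurability with respect to (3) means that, on each event $\{r_i(\tau)=r\}\in\Theta_i(\tau)$, the input agrees with an $\mathcal H_r\vee\Theta_i(\tau)$-measurable vector. For an $\mathcal H_\tau\vee\Theta_i(\tau)$-measurable input, independence gives
$$
\mathbb E[v_i(\tau)\mid\mathcal H_r\vee\Theta_i(\tau)]=\sum_{s\le r}v_i^{[s]}(\tau).
$$
So the condition says exactly that the layers above $r$ vanish on that event. ∎

## 4 Optimal Decentralized Control

### 4.1 Orthogonal Decomposition Approach

Fix an admissible strategy. Write $x=\sum_iy_i$, where $y_0(0)=\beta$, $y_i(0)=0$ for $i\ge1$, and
$$
\begin{gathered}
y_i(\tau+1)=F_i(\tau)+G_i(\tau)\omega(\tau),\\
F_i=Ay_i+\bar A\mathbb Ey_i+B_iv_i+\bar B_i\mathbb Ev_i,\qquad
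G_i=Cy_i+\bar C\mathbb Ey_i+D_iv_i+\bar D_i\mathbb Ev_i.
\end{gathered}\tag{6}
$$
Then $y_i(\tau)$ is $\mathcal H_\tau\vee\Theta_i(\tau)$-measurable, and
$$
y_i^{[s]}(\tau+1)=F_i^{[s]}(\tau)\quad(s\le\tau),\qquad
y_i^{[\tau+1]}(\tau+1)=\omega(\tau)\sum_{s=-1}^\tau G_i^{[s]}(\tau).\tag{7}
$$

For $-1\le s\le\tau$, the *mode* of link $i$ is
$$
\xi_i(\tau,s)=\big(\theta_i(\tau),\mathbf 1_{\{r_i(\tau)\ge s\}}\big).
$$
A mode is *informed* if its second entry is $1$. Only modes of positive probability are considered. Equation (2) and the Markov property give the following fact.

**(M)** Both $\xi_i(\tau+1,s)$ and $\xi_i(\tau+1,\tau+1)$ are functions of $\xi_i(\tau,s)$ and $\theta_i(\tau+1)$. Given $\xi_i(\tau,s)$, the variable $\theta_i(\tau+1)$ is independent of $\mathcal H\vee\Theta_i(\tau)$.

Consider a tuple $\phi=(\phi_0,\dots,\phi_h)$ in which $\phi_i$ is $\mathcal H\vee\Theta_i(\tau)$-measurable. Its stacked *mode means* and its *remainders* at $(\tau,s)$ are
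$$
Z_{\tau,s}\phi=\big(\mathbb E[\phi_i\mid\mathcal H,\ \xi_i(\tau,s)=a]\big)_{i,a},\qquad
\tilde\phi_i=\phi_i-\mathbb E[\phi_i\mid\mathcal H,\ \xi_i(\tau,s)].\tag{8}
$$
Let $z(\tau,s)=Z_{\tau,s}y^{[s]}(\tau)$ and $u(\tau,s)=Z_{\tau,s}v^{[s]}(\tau)$, with remainders $\varepsilon_i(\tau,s)$ and $w_i(\tau,s)$. Write $z_i(a)$ for block $(i,a)$ of $z$. Omitting the arguments $(\tau,s)$, we have
$$
y_i^{[s]}(\tau)=z_i(\xi_i)+\varepsilon_i,\qquad v_i^{[s]}(\tau)=u_i(\xi_i)+w_i.\tag{9}
$$
All these terms lie in layer $s$. The vectors $z,u$ are $\mathcal H_s$-measurable, hence deterministic for $s=-1$. By Lemma 2, $u_i(a)$ and $w_i$ vanish in uninformed modes. We therefore keep only the informed blocks as coordinates of $u$.

Given positive semidefinite weights $\Pi(\tau,s)$ and $P_i(\tau,s,a)$, put
$$
W_{\tau,s}[\phi]=\mathbb E|Z_{\tau,s}\phi|^2_{\Pi(\tau,s)}+\sum_i\mathbb E|\tilde\phi_i|^2_{P_i(\tau,s,\xi_i(\tau,s))},\qquad
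\Psi(\tau)=\sum_{s=-1}^\tau W_{\tau,s}[y^{[s]}(\tau)].\tag{10}
$$
The weights at time $\tau+1$ define two kinds of quadratic forms. For deterministic $z,u$ and $\xi_i=\xi_i(\tau,s)$, set
$$
\begin{aligned}
f_i&=Az_i(\xi_i)+B_iu_i(\xi_i)+\delta_s\big[\bar A\mathbb Ez_i(\xi_i)+\bar B_i\mathbb Eu_i(\xi_i)\big],\\
g_i&=Cz_i(\xi_i)+D_iu_i(\xi_i)+\delta_s\big[\bar C\mathbb Ez_i(\xi_i)+\bar D_i\mathbb Eu_i(\xi_i)\big].
\end{aligned}\tag{11}
$$
The *collective form* is
$$
\begin{aligned}
q_{\tau,s}(z,u)={}&\mathbb E\Big|\sum_iz_i(\xi_i)\Big|^2_Q+\delta_s\Big|\sum_i\mathbb Ez_i(\xi_i)\Big|^2_{\bar Q}
+\sum_i\Big(\mathbb E|u_i(\xi_i)|^2_{R_i}+\delta_s|\mathbb Eu_i(\xi_i)|^2_{\bar R_i}\Big)\\
&+W_{\tau+1,s}[f]+\sigma^2W_{\tau+1,\tau+1}[g].
\end{aligned}\tag{12}
$$
The *local form* of link $i$ in mode $a$ is
$$
p_{i,\tau,s,a}(e,w)=|e|_Q^2+|w|^2_{R_i}+|Ae+B_iw|^2_{\hat P}+|Ce+D_iw|^2_{\check P},\tag{13}
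$$
where
$$
\begin{aligned}
\hat P&=\mathbb E\big[P_i(\tau+1,s,\xi_i(\tau+1,s))\mid\xi_i(\tau,s)=a\big],\\
\check P&=\sigma^2\,\mathbb E\big[P_i(\tau+1,\tau+1,\xi_i(\tau+1,\tau+1))\mid\xi_i(\tau,s)=a\big].
\end{aligned}
$$

**Lemma 3.** For every admissible strategy and all positive semidefinite weights at time $\tau+1$,
$$
c(\tau)+\Psi(\tau+1)=\sum_{s=-1}^\tau\mathbb E\Big[q_{\tau,s}(z,u)+\sum_ip_{i,\tau,s,\xi_i}(\varepsilon_i,w_i)\Big],\tag{14}
$$
where $z,u,\varepsilon_i,w_i,\xi_i$ are taken at $(\tau,s)$.

*Proof.* By orthogonality, $c(\tau)$ is a sum over layers, and its mean-field terms involve only layer $-1$. Fix $s$. Given $\mathcal H$, the triples $(\xi_i,\varepsilon_i,w_i)$ are independent across $i$, and $(\varepsilon_i,w_i)$ has mean zero given $\mathcal H$ and $\xi_i$. Hence
$$
\begin{aligned}
\mathbb E|x^{[s]}(\tau)|_Q^2&=\mathbb E\Big|\sum_iz_i(\xi_i)\Big|_Q^2+\sum_i\mathbb E|\varepsilon_i|_Q^2,\\
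\mathbb E|v_i^{[s]}(\tau)|^2_{R_i}&=\mathbb E|u_i(\xi_i)|^2_{R_i}+\mathbb E|w_i|^2_{R_i}.
\end{aligned}
$$
For $s=-1$ we also have $\mathbb Ey_i=\mathbb Ez_i(\xi_i)$ and $\mathbb Ev_i=\mathbb Eu_i(\xi_i)$.

Let $f^s,g^s$ be the linear expressions (11) evaluated at $z(\tau,s),u(\tau,s)$. Then
$$
F_i^{[s]}=f_i^s+A\varepsilon_i+B_iw_i,\qquad G_i^{[s]}=g_i^s+C\varepsilon_i+D_iw_i.
$$
By (M), $(\varepsilon_i,w_i)$ still has mean zero given $\mathcal H$, $\xi_i$ and $\theta_i(\tau+1)$. These data determine $f_i^s$, $g_i^s$ and both new modes. Thus (7) yields
$$
\begin{aligned}
z(\tau+1,s)&=Z_{\tau+1,s}f^s,\\
\varepsilon_i(\tau+1,s)&=\tilde f_i^s+A\varepsilon_i(\tau,s)+B_iw_i(\tau,s),\\
z(\tau+1,\tau+1)&=\omega(\tau)\sum_{s\le\tau}Z_{\tau+1,\tau+1}g^s,\\
\varepsilon_i(\tau+1,\tau+1)&=\omega(\tau)\sum_{s\le\tau}\big[\tilde g_i^s+C\varepsilon_i(\tau,s)+D_iw_i(\tau,s)\big].
\end{aligned}\tag{15}
$$
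Here $\tilde f^s_i$ is the remainder at $(\tau+1,s)$, and $\tilde g_i^s$ is the remainder at $(\tau+1,\tau+1)$.

Insert (15) into $\Psi(\tau+1)$. The factor $\omega(\tau)$ is independent of $\mathcal H_\tau\vee\Theta$ and contributes $\sigma^2$. Cross terms with different $s$ vanish because the weights are $\Theta$-measurable. Cross terms between $\tilde f_i^s$ or $\tilde g_i^s$ and $(\varepsilon_i,w_i)$ vanish by the conditional mean property just noted. In the terms quadratic in $(\varepsilon_i,w_i)$, property (M) replaces the weights by $\hat P$ and $\check P$.

Together with the remainder terms of $c(\tau)$, these last terms give the local forms in (14). Since $(z,u)$ is independent of $\Theta$, the other terms of layer $s$ sum to $\mathbb Eq_{\tau,s}(z,u)$. ∎

### 4.2 Decoupling by Symmetric Riccati Equations

Write
$$
\begin{gathered}
\operatorname{Ric}(Q,R,A,B,C,D;X,X')=Q+A^TXA+C^TX'C-Y^T\Upsilon^{-1}Y,\\
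\Upsilon=R+B^TXB+D^TX'D,\qquad Y=B^TXA+D^TX'C,
\end{gathered}\tag{16}
$$
and call $\Upsilon^{-1}Y$ the associated gain. When no input is available, the last term and the gain are zero.

The *local Riccati equations* are
$$
P_i(\tau,s,a)=\operatorname{Ric}(Q,R_i,A,B_i,C,D_i;\hat P,\check P),\qquad P_i(\Gamma+1,s,a)=\Phi,\tag{17}
$$
where the input is available only if $a$ is informed. Denote the gain by $K_i(\tau,s,a)$. These equations involve link $i$ alone.

Next, write $q_{\tau,s}(z,u)=z^T\boldsymbol\Lambda z+2u^T\mathbf Yz+u^T\boldsymbol\Upsilon u$ with $\boldsymbol\Lambda,\boldsymbol\Upsilon$ symmetric. The *collective Riccati equation* is
$$
\begin{gathered}
\Pi(\tau,s)=\boldsymbol\Lambda-\mathbf Y^T\boldsymbol\Upsilon^{-1}\mathbf Y,\qquad \mathbf K(\tau,s)=\boldsymbol\Upsilon^{-1}\mathbf Y,\\
|z|^2_{\Pi(\Gamma+1,s)}=\mathbb E\Big|\sum_iz_i(\xi_i)\Big|^2_\Phi+\delta_s\Big|\sum_i\mathbb Ez_i(\xi_i)\Big|^2_{\bar\Phi},\qquad \xi_i=\xi_i(\Gamma+1,s),
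\end{gathered}\tag{18}
$$
with the same convention if $u$ has no coordinates. For $e\in\mathbb R^n$, let $\iota e$ be the stacked vector with $e$ in every block $(0,a)$ and zero elsewhere.

**Theorem 1.** Suppose Assumptions 1–2 hold. Then every matrix inverted in (17)–(18) is positive definite, and all $P_i$ and $\Pi$ are symmetric positive semidefinite. The unique solution of Problem 1 is
$$
v_i(\tau)=-\sum_{s=-1}^{r_i(\tau)}\Big\{\big[\mathbf K(\tau,s)z(\tau,s)\big]_i\big(\xi_i(\tau,s)\big)+K_i\big(\tau,s,\xi_i(\tau,s)\big)\,\varepsilon_i(\tau,s)\Big\},\tag{19}
$$
and the optimal cost is
$$
J_\Gamma^*=|\iota\mathbb E\beta|^2_{\Pi(0,-1)}+\mathbb E|\iota(\beta-\mathbb E\beta)|^2_{\Pi(0,0)}.\tag{20}
$$

*Proof.* See Appendix A. ∎

**Remark 3.** Controller $i$ implements (19) by running (15) with $u=-\mathbf Kz$ and $w_i=-K_i\varepsilon_i$. The initial values are $z(0,-1)=\iota\mathbb E\beta$, $z(0,0)=\iota(\beta-\mathbb E\beta)$ and $\varepsilon_i=0$. For $s\le r_i(\tau)$ this requires only $\mathcal H_s$ and the history of link $i$.

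The order of $\Pi$ is at most $2n\sum_i|S_i|$, although the joint chain has $\prod_i|S_i|$ states. By independence, the expectations in (12) reduce to sums over the transitions of single links. All gains are thus computed offline with a number of arithmetic operations polynomial in $\Gamma$, $n$, $\sum_im_i$ and $\sum_i|S_i|$.

For constant finite delays, let $L=\max_id_i$. Let $\mathbf B_k,\mathbf D_k$ be the block rows of the $B_i,D_i$ with $d_i\le k$, and let $\mathbf R_k$ be the corresponding block diagonal matrix. Barred matrices are formed in the same way.

**Corollary 1.** Suppose Assumptions 1–2 hold, and every link has one state and a finite delay. For $0\le k\le L$, define
$$
\begin{aligned}
X_k(\tau)&=\operatorname{Ric}\big(Q,\mathbf R_k,A,\mathbf B_k,C,\mathbf D_k;\ X_{\min(k+1,L)}(\tau+1),\ \sigma^2X_0(\tau+1)\big),\\
X_*(\tau)&=\operatorname{Ric}\big(Q+\bar Q,\mathbf R_L+\bar{\mathbf R}_L,A+\bar A,\mathbf B_L+\bar{\mathbf B}_L,C+\bar C,\mathbf D_L+\bar{\mathbf D}_L;\ X_*(\tau+1),\ \sigma^2X_0(\tau+1)\big),
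\end{aligned}\tag{21}
$$
with $X_k(\Gamma+1)=\Phi$, $X_*(\Gamma+1)=\Phi+\bar\Phi$ and gains $\mathsf K_k(\tau),\mathsf K_*(\tau)$. Let $\hat x_k=\mathbb E[x(\tau)\mid\mathcal H_{\tau-k}]$ for $k\le L$, and $\hat x_{L+1}=\mathbb Ex(\tau)$. Then the optimal strategy and cost are
$$
\begin{gathered}
v_i(\tau)=-[\mathsf K_*(\tau)\mathbb Ex(\tau)]_i-\sum_{k=d_i}^L[\mathsf K_k(\tau)(\hat x_k-\hat x_{k+1})]_i,\\
J^*_\Gamma=|\mathbb E\beta|^2_{X_*(0)}+\mathbb E|\beta-\mathbb E\beta|^2_{X_0(0)}.
\end{gathered}
$$

*Proof.* Each link has a single mode at $(\tau,s)$, so the remainders vanish and $\sum_iz_i=x^{[s]}(\tau)$. Backward induction in (18) gives $|z|^2_{\Pi(\tau,s)}=|\sum_iz_i|^2_{X_k(\tau)}$, where $k=\min(\tau-s,L)$ for $s\ge0$ and $k=*$ for $s=-1$. Grouping the layers in (19) gives the result. ∎

**Remark 4.** No formula of [1] is used here. The optimal cost stated in [1, Theorem 1] omits the effect of the prescribed inputs on the state. For example, take $n=h=\Gamma=1$, $\beta=0$ and $B_i=R_i=Q=v_1(0)=1$, with all other matrices zero. That formula gives $1$, whereas the minimum is $1+\min_v[v^2+(1+v)^2]=3/2$. Corollary 1 with Remark 1 accounts for this effect.

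### 4.3 Infinite Horizon Control and Stabilization

**Assumption 3.** The coefficients and weights are constant, $Q>0$, $Q+\bar Q>0$, and each chain is homogeneous and stationary.

Let $J_\infty=\sum_{\tau\ge0}c(\tau)$. We call (1) *stabilizable* if, for every square integrable $\beta$ independent of the noise and the links, some admissible strategy gives $x,v\in\ell^2$. Under Assumptions 2–3, $x,v\in\ell^2$ is equivalent to $J_\infty<\infty$.

By stationarity, the probabilities in (12)–(13) depend only on the *age* $k=\tau-s$. We give layer $-1$ the age $*$, with $*+1=*$.

The Riccati iterates can diverge in some directions even for a stabilizable system, for instance when one controller cannot stabilize it alone. We therefore use *extended forms*. An extended form is a positive semidefinite quadratic form on a subspace, called its domain, and equals $+\infty$ elsewhere.

Given extended forms $\Pi_k(\cdot)$ and $P_{i,k}(a,\cdot)$, build $q_k$ and $p_{i,k,a}$ as in (12)–(13), using age $k+1$ in place of $(\tau+1,s)$ and age $0$ in place of $(\tau+1,\tau+1)$. The expectations are finite sums over outcomes of positive probability. The algebraic Riccati equations are
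$$
\Pi_k(z)=\min_uq_k(z,u),\qquad P_{i,k}(a,e)=\min_wp_{i,k,a}(e,w),\qquad k\in\{*,0,1,\dots\},\tag{22}
$$
with $w=0$ for uninformed $a$. Where a minimum is finite, strict convexity in the input makes the minimizer unique and linear in $z$ or $e$. This defines gains that depend only on the age and the mode.

**Theorem 2.** Suppose Assumptions 1–3 hold. Then (22) has a minimal solution in extended forms, namely the limit of (17)–(18) with $\Phi=\bar\Phi=0$ as $\Gamma\to\infty$. For this solution,
$$
J_\infty^*:=\inf_vJ_\infty(v)=\Pi_*(\iota\mathbb E\beta)+\mathbb E\,\Pi_0\big(\iota(\beta-\mathbb E\beta)\big).\tag{23}
$$
Whenever (23) is finite, (19) with the gains of (22) is the unique optimal strategy, and it gives $x,v\in\ell^2$. In particular, (1) is stabilizable if and only if $\Pi_*(\iota e)+\Pi_0(\iota e)<\infty$ for all $e$.

*Proof.* See Appendix B. ∎

System (22) contains infinitely many collective equations. For two common types of links, they can be eliminated from the stabilizability criterion. Call a link *constant* if it has one state and a finite delay. Call it *lossy* if all its transition probabilities are positive and $d_i=\infty$ in some but not all states.

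For a lossy link, use the minimal solution to define
$$
V_i=\{e\in\mathbb R^n:\ P_{i,0}(a,e)<\infty\text{ for every mode }a\text{ of age }0\}.
$$
Appendix C shows that $V_i$ consists of the fluctuations that controller $i$ can regulate alone. Let $L_i$ be the largest finite delay of link $i$. The mode transitions, and hence the forms $P_{i,k}$, are the same for all ages $k>L_i$. So $V_i$ is determined by finitely many local equations on $\mathbb R^n$.

**Theorem 3.** Suppose Assumptions 1–3 hold and every link is constant or lossy. Let $V$ be the sum of the $V_i$ over the lossy links. Then $V$ is invariant under $A$ and $C$, and (1) is stabilizable if and only if the following two conditions hold.

(a) The pair $\big(A+\bar A,\ [B_0+\bar B_0,\dots,B_h+\bar B_h]\big)$ is stabilizable.

(b) The equations
$$
X_k=\operatorname{Ric}\big(I,I,A',\mathbf B_k',C',\mathbf D_k';\ X_{\min(k+1,L)},\ \sigma^2X_0\big),\qquad0\le k\le L,\tag{24}
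$$
have a solution in positive semidefinite matrices.

In (24), primes denote the maps induced on $\mathbb R^n/V$, and only the constant links enter $\mathbf B_k$, $\mathbf D_k$ and $L$. If there are no constant links, then $L=0$ and there is no input.

*Proof.* See Appendix C. ∎

**Remark 5.** Suppose that $A$ and $C$ have no common invariant subspace other than $0$ and $\mathbb R^n$. Each $V_i$ is invariant by Appendix C, so it equals $0$ or $\mathbb R^n$. Then either one lossy controller regulates all fluctuations alone, or the lossy controllers contribute nothing to (b), however many there are.

The optimal cost has no comparable finite description.

**Proposition 1.** Let $n=h=1$, $A=\alpha$, $B_i=Q=1$ and $R_i=R>0$, with all other matrices zero. Let $\beta$ be a uniform random sign. Let both links be i.i.d., with delay $0$ or $\infty$ with probability $1/2$ each. For $\alpha^2<2$, the cost $J^*_\infty(\alpha,R)$ is finite and
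$$
\inf_{R>0}J_\infty^*(\alpha,R)=\sum_{j\ge1}\frac1{2^j-\alpha^2}.\tag{25}
$$
Consequently $J_\infty^*$ is not semialgebraic. No finite system of polynomial equations and inequalities, even with auxiliary unknowns, describes it as a function of the data.

*Proof.* Put $\pi=2^{-\tau}$. For any admissible strategy, $\mathbb E[\beta x(\tau)\mid\Theta]=\alpha^\tau+\eta_0+\eta_1$, where $\eta_i$ depends only on link $i$. Moreover, $\eta_i=0$ if no packet has arrived on that link before time $\tau$, an event of probability $\pi$.

For $\tau\ge1$ and $\mu_i=\mathbb E\eta_i$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\eta_i\ge\mu_i^2\pi/(1-\pi)$. Hence
$$
\mathbb Ex(\tau)^2\ge\min_{\mu_0,\mu_1}\Big[(\alpha^\tau+\mu_0+\mu_1)^2+\frac{\pi(\mu_0^2+\mu_1^2)}{1-\pi}\Big]=\frac{\alpha^{2\tau}}{2^{\tau+1}-1}.
$$
The last expression also equals $\mathbb Ex(0)^2$ at $\tau=0$.

To attain these bounds, let $\eta_i(\tau)=-\alpha^\tau/(2-2^{-\tau})$ if a packet has arrived on link $i$ before $\tau$, and $\eta_i(\tau)=0$ otherwise. The inputs $v_i(\tau)=\beta[\eta_i(\tau+1)-\alpha\eta_i(\tau)]$ are admissible and give equality for every $\tau$. They satisfy $\mathbb Ev_i(\tau)^2=O(\alpha^{2\tau}2^{-\tau})$. Summing over $\tau$, letting $R\to0$ and expanding $(2^{\tau+1}-1)^{-1}=\sum_{j\ge1}2^{-j(\tau+1)}$ proves (25).

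If $J^*_\infty$ were semialgebraic, then so would be (25), by the Tarski–Seidenberg theorem. It would then satisfy a nonzero polynomial equation with coefficients polynomial in $\alpha$ [15, Chapter 2]. This identity would extend to the meromorphic continuation of (25). Each of the infinitely many poles $\pm2^{j/2}$ would be a zero of the leading coefficient, which is impossible. ∎

## 5 Numerical Example

First take the links and the initial state of Proposition 1, with $\Gamma=0$, $A=B_i=R_i=\Phi=1$ and all other matrices zero. Each link has one informed mode in layer $0$, and (12) becomes
$$
q_{0,0}(\iota1,u)=\Big(1+\frac{u_0+u_1}2\Big)^2+\frac34(u_0^2+u_1^2).
$$
By Theorem 1, $v_i(0)=-\frac25\beta$ if the packet arrives, $v_i(0)=0$ otherwise, and $J_0^*=3/5$. The gain $-\frac13$, which is optimal for two reliable links, costs $11/18$ here.

Next consider
$$
x(\tau+1)=\alpha x(\tau)+\sum_iv_i(\tau)+x(\tau)\omega(\tau).
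$$
Let link $i$ be i.i.d., losing its packet with probability $\rho_i\in(0,1)$ and otherwise having delay $0$. We claim that $V_i=\mathbb R$ exactly when $\rho_i\alpha^2+\sigma^2<1$.

Acting alone, controller $i$ can compute $x(\tau)$ at each arrival and apply $-\alpha x(\tau)$. The second moment is then multiplied by $\rho_i\alpha^2+\sigma^2$ at each step, which proves sufficiency. Conversely, each layer $s\ge0$ is uncontrolled during its first $k$ steps with probability $\rho_i^k$, independently of its initial value. So a finite total $M=\sum_\tau\mathbb Ex(\tau)^2$, with $\beta$ a random sign, must satisfy
$$
M\ge(1+\sigma^2M)\sum_{k\ge0}(\rho_i\alpha^2)^k,
$$
which proves necessity.

If $V=0$, condition (b) reads $\alpha^2+\sigma^2<1$, which would force $V=\mathbb R$. By Theorem 3, the system is therefore stabilizable if and only if
$$
\alpha^2\min_i\rho_i+\sigma^2<1.
$$

If all link states were public, the controller of lowest index among those receiving a packet could act, and $\alpha^2\prod_i\rho_i+\sigma^2<1$ would suffice. For $\alpha^2=2$, $\sigma^2=1/4$ and $\rho_i=1/2$, two publicly observed links stabilize the system, but no number of privately observed links does.

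## 6 Conclusion

We have solved the mean-field LQ problem of [1] over independent, privately observed Markov links. The solution covers the finite horizon under Assumptions 1–2, and the infinite horizon under Assumption 3 as well. For constant and lossy links, stabilizability reduces to single-controller problems, a constant-delay problem on a quotient space, and stabilizability of the mean dynamics. The proofs use the independence of the links and the fact that packets carry the noise history. Correlated links and packets carrying state measurements are not covered.

## Appendix A: Proof of Theorem 1

Suppose the weights at time $\tau+1$ are positive semidefinite, as the terminal weights are. By Assumption 2 and the identity in the proof of Lemma 1, the forms (12) and (13) are nonnegative. Since every listed mode has positive probability, they dominate positive multiples of $|u|^2$ and $|w|^2$, respectively. The inverted matrices are therefore positive definite, and the Schur complements (17)–(18) are positive semidefinite. The first assertion follows by backward induction.

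Let $\Upsilon_i$ be the matrix $\Upsilon$ of (16) for the data in (17). Completing squares gives
$$
q_{\tau,s}(z,u)=|z|_\Pi^2+|u+\mathbf Kz|^2_{\boldsymbol\Upsilon},\qquad
p_{i,\tau,s,a}(e,w)=|e|^2_{P_i}+|w+K_ie|^2_{\Upsilon_i},
$$
where $w=0$ and $K_i=0$ in uninformed modes.

The first calculation in the proof of Lemma 3, with $\Phi,\bar\Phi$ in place of $Q,\bar Q$, shows that $\Psi(\Gamma+1)$ is the terminal cost. Also, $\Psi(0)$ is the right side of (20). Summing (14), we obtain for every admissible strategy
$$
J_\Gamma(v)=\Psi(0)+\sum_{\tau=0}^\Gamma\sum_{s=-1}^\tau\mathbb E\Big[|u+\mathbf Kz|^2_{\boldsymbol\Upsilon}+\sum_i|w_i+K_i\varepsilon_i|^2_{\Upsilon_i}\Big].
$$

It remains to check that all these squares can vanish. The variables $z(\tau,s)$ and $\varepsilon_i(\tau,s)$ are determined by the strategy before time $\tau$, so (19) is a recursive definition. Its $s$-th term, extended by zero on $\{r_i(\tau)<s\}$, is square integrable and $\mathcal H_\tau\vee\Theta_i(\tau)$-measurable, and it lies in layer $s$. By Lemma 2, (19) is admissible.

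Since $\mathbb E[K_i\varepsilon_i\mid\mathcal H,\xi_i]=0$, the decomposition (9) of this strategy is $u=-\mathbf Kz$, $w_i=-K_i\varepsilon_i$. Thus all squares vanish. Uniqueness follows from Lemma 1. ∎

## Appendix B: Proof of Theorem 2

With zero terminal weights, (17)–(18) depend only on the age and on the number $N$ of remaining steps. Denote the iterates by $\Pi_k^N,P_{i,k}^N$, and the collective forms built from them by $q_k^N$.

The forms (12)–(13) are monotone in the weights. Hence the iterates increase with $N$ and lie below every solution of (22). Their limits $\Pi_k,P_{i,k}$ are extended forms. Indeed, square roots of the iterates are seminorms, so each limit is finite on a subspace, and there it is quadratic by polarization.

Clearly $\Pi_k(z)\le\inf_uq_k(z,u)$. Suppose $\Pi_k(z)<\infty$. The minimizers of $q_k^N(z,\cdot)$ are bounded, because $q_k^N$ dominates a positive multiple of $|u|^2$ that does not depend on $N$. A cluster point $u$ satisfies $q_k^M(z,u)\le\Pi_k(z)$ for every $M$, so $q_k(z,u)\le\Pi_k(z)$. The same argument applies to $P_{i,k}$. Thus the limit is the minimal solution of (22).

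Theorem 1 and monotone convergence show that every $J_\infty(v)$ is at least the right side of (23).

Now let that right side be finite, and apply (19) with the gains of (22). We claim that $z(\tau,s)$ and $\varepsilon_i(\tau,s)$ lie almost surely in the domains of their forms. This holds at $\tau=0$. If it holds at $\tau$, then $q_k(z,u)$ and $p_{i,k,\xi_i}(\varepsilon_i,w_i)$ are finite. So every summand in (15) lies in the domain of the corresponding form at time $\tau+1$. Domains are subspaces, which proves the claim.

Extend each form from its domain to a positive semidefinite matrix. This changes no value along the trajectory. Lemma 3 and (22) then give $c(\tau)+\Psi(\tau+1)=\Psi(\tau)$. Hence $J_\infty\le\Psi(0)$, which proves (23) and optimality. Uniqueness follows from strict convexity of $J_\infty$ on the strategies of finite cost.

Finally, (23) is finite for all $\beta$ exactly when $\Pi_*(\iota e)$ and $\Pi_0(\iota e)$ are finite for all $e$. For necessity, take $\beta=e$ and then $\beta=\zeta e$, where $\zeta$ is a uniform random sign. ∎

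## Appendix C: Proof of Theorem 3

Consider the system without mean-field terms,
$$
x(\tau+1)=Ax(\tau)+\sum_iB_iv_i(\tau)+\Big[Cx(\tau)+\sum_iD_iv_i(\tau)\Big]\omega(\tau).\tag{26}
$$
Call an admissible strategy *quiet* if $v_i(\tau)=0$ on $\{r_i(\tau)<0\}$. A set of controllers *regulates* $e\in\mathbb R^n$ if (26) with $x(0)=e$ has a solution $(x,v)\in\ell^2$ with a quiet strategy using only these controllers. The regulated vectors form a subspace.

We use two facts about a lossy link.

First, given any initial path, the law of the rest of the chain has a density with respect to the stationary law that is bounded above and below by fixed positive constants. Consequently, if we *freeze* $\theta_i(0),\dots,\theta_i(t)$ at a given path and leave all other variables unchanged, an $\ell^2$ process remains in $\ell^2$.

Second, let $\Lambda_\tau$ be the event that $\theta_i(0),\dots,\theta_i(\tau-1)$ are all loss states. Let $\rho_i\in(0,1)$ be the Perron root of the transition matrix restricted to those states. Then $\mathbb P(\Lambda_\tau)/\rho_i^\tau$ is bounded above and below by positive constants.

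**Step 1: Meaning of $V_i$ and of (b).** Let $\zeta$ be an independent uniform random sign. A vector $e$ is regulated if and only if (26) with $\beta=\zeta e$ has an admissible $\ell^2$ solution. In one direction, multiply the solution by $\zeta$. In the other, apply $\phi\mapsto\mathbb E[\zeta\phi\mid\omega,\Theta]$.

For (26) with controller $i$ alone, replace $\Psi(\tau)$ by $\sum_s\mathbb E|x^{[s]}(\tau)|^2_{P_i(\tau,s,\xi_i(\tau,s))}$. Orthogonality of layers and (M) give (14) with right side $\sum_s\mathbb Ep_{i,\tau,s,\xi_i}(x^{[s]},v_i^{[s]})$. The arguments of Appendices A and B then show that the optimal cost from $\zeta e$ is $\mathbb EP_{i,0}(\xi_i(0,0),e)$. So $V_i$ is the subspace regulated by controller $i$ alone.

Once $V$ is known to be invariant, we can apply Theorem 2 and Corollary 1 to the quotient system, adding a dummy controller with zero input matrices if there is no constant link. The constant links regulate all of $\mathbb R^n/V$ if and only if the iterates of $X_0$ in (24), started from zero, are bounded. Induction gives $X_L\le\dots\le X_0$ along the iteration, since more inputs are available at larger ages. By monotonicity, boundedness is equivalent to (b).

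**Step 2: Absorbing a forcing term.** Suppose a set of controllers regulates a subspace $U$. Let $b(t)$ be $U$-valued and $\mathcal H_t$-measurable, with $\sum_t\|b(t)\|<\infty$. Then (26), with $x(0)=b(0)$ and $b(\tau+1)$ added to the right side, has a quiet $\ell^2$ solution using these controllers.

To see this, choose a regulating solution for each vector of a basis of $U$. Shift these solutions to start at time $t$, multiply them by the coordinates of $b(t)$, and add. The shifted input of controller $i$ vanishes until $r_i(\tau)\ge t$, and from then on $b(t)$ is known to it. The $t$-th contribution is thus admissible and quiet, and its $\ell^2$ norm is at most a constant times $\|b(t)\|$. Now sum over $t$.

If every $b(t)$ has mean zero, so does the solution, by independence. For a single lossy controller $i$, the density bound also allows $b(t)$ to be $\mathcal H_t\vee\Theta_i(t-1)$-measurable.

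**Step 3: Removing the mean-field terms.** We show that (1) is stabilizable if and only if (a) holds and all controllers together regulate $\mathbb R^n$.

For necessity, taking expectations in (1) gives (a). Taking $\beta=\zeta e$ and applying the map of Step 1 removes the mean-field terms and shows that $e$ is regulated.

For sufficiency, use (a) to choose an exponentially decaying deterministic solution $(\bar x,\bar v)$ of the mean dynamics with $\bar x(0)=\mathbb E\beta$. Apply Step 2 with
$$
b(0)=\beta-\mathbb E\beta,\qquad b(\tau+1)=\Big[(C+\bar C)\bar x(\tau)+\sum_i(D_i+\bar D_i)\bar v_i(\tau)\Big]\omega(\tau).
$$
The resulting solution has mean zero. Adding $(\bar x,\bar v)$ gives an admissible $\ell^2$ solution of (1).

**Step 4: Invariance.** Fix a lossy link $i$. We first prove the following claim.

*Claim.* Let $(\Delta,w)\in\ell^2$ solve (26) for $\tau>t$ with controller $i$ alone. Suppose $\Delta(t+1)=F+G\omega(t)$ with $F,G$ both $\mathcal H_t$-measurable. Suppose also that $w(\tau)$ depends only on $\theta_i(t+1),\dots,\theta_i(\tau)$ and on the $\omega(j)$ with $j<\max\{t,r_i(\tau)\}$. Then $G\in V_i$ almost surely.

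Let $\chi$ be a bounded $\mathcal H_t$-measurable scalar, and apply the map
$$
\phi\mapsto\mathbb E[\chi\,\omega(t)\,\phi\mid\Theta,\ \omega(t+1),\omega(t+2),\dots].
$$
It is bounded on $L^2$ and commutes with the dynamics after time $t$. It annihilates $w(\tau)$ on $\{r_i(\tau)\le t\}$, where $w(\tau)$ does not depend on $\omega(t)$. After a time shift, the image is a quiet $\ell^2$ solution starting at $\sigma^2\mathbb E[\chi G]$. So $\mathbb E[\chi G]\in V_i$ for every $\chi$, which proves the claim.

Now take a solution by which controller $i$ regulates $e\in V_i$, and freeze $\theta_i(0),\dots,\theta_i(L_i)$ at a loss state. Its state at time $1$ is $Ae+Ce\,\omega(0)$, so $Ce\in V_i$ by the claim. Every packet arriving after time $L_i$ has time stamp at least $1$, so the frozen input vanishes on $\{r_i(\tau)<1\}$. Averaging over $\omega(0)$ and shifting time therefore regulates $Ae$. Thus $V_i$, and hence $V$, is invariant under $A$ and $C$.

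**Step 5: The contribution of a lossy controller.** Suppose all controllers together regulate $e$ by a solution $(x,v)$. For a lossy link $i$, let $\eta_i$ solve (26) with the input $v_i$ alone and $\eta_i(0)=0$. We show that $\eta_i\bmod V_i$ is in $\ell^2$.

Fix $t$. Freeze $\theta_i(0),\dots,\theta_i(t)$ first at an arbitrary path, then at a path of loss states, and subtract the two versions of $(x,v_i)$. The difference is in $\ell^2$. The process $x-\eta_i$ does not depend on link $i$, so it cancels. On the loss path, quietness gives $\eta_i(t+1)=0$. The claim of Step 4 applies to the difference and yields $C\eta_i(t)+D_iv_i(t)\in V_i$.

For the rest of this step we work in $\mathbb R^n/V_i$, keeping the same letters. There,
$$
\eta_i(\tau+1)=A\eta_i(\tau)+B_iv_i(\tau),\qquad C\eta_i(\tau)+D_iv_i(\tau)=0.\tag{27}
$$
Let $\mathcal X_-$ and $\mathcal X_+$ be the spectral subspaces of $A$ for the eigenvalues with $\rho_i|\lambda|^2<1$ and $\rho_i|\lambda|^2\ge1$, respectively. Write $\eta_i=\eta_-+\eta_+$ accordingly.

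*The component $\eta_+$.* On $\mathcal X_+$ the map $A^{-1}$ has spectral radius less than one. Hence $\eta_+(\tau)=A^\tau\gamma-\kappa(\tau)$, where
$$
\kappa(\tau)=\sum_{j\ge\tau}A^{\tau-j-1}(B_iv_i(j))_+,\qquad\gamma=\kappa(0),
$$
and $\kappa\in\ell^2$ by Young's inequality. Moreover,
$$
\eta_i-\mathbb E[\eta_i\mid\mathcal H]=x-\mathbb E[x\mid\mathcal H,\ (\theta_j)_{j\ne i}]\in\ell^2.
$$
So $A^\tau(\gamma-\mathbb E[\gamma\mid\mathcal H])\in\ell^2$, which forces $\gamma$ to be $\mathcal H$-measurable.

On $\Lambda_\tau$ we have $\eta_i(\tau)=0$, and hence $A^\tau\gamma=\kappa(\tau)$. Since $\gamma$ is independent of $\Lambda_\tau$,
$$
\sum_\tau\mathbb P(\Lambda_\tau)\,\|A^\tau\gamma\|^2\le\sum_\tau\|\kappa(\tau)\|^2<\infty.
$$
Thus $(\sqrt{\rho_i}A)^\tau\gamma\to0$ almost surely. All eigenvalues of $\sqrt{\rho_i}A$ on $\mathcal X_+$ have modulus at least one, so $\gamma=0$ and $\eta_+\in\ell^2$.

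*The component $\eta_-$.* Let $\mathcal S$ be the subspace of states from which (27) can be satisfied forever by deterministic inputs. At $y\in\mathcal S$, the inputs $v$ with $Cy+D_iv=0$ and $Ay+B_iv\in\mathcal S$ are exactly those of the form $My+Hw$, for fixed matrices $M,H$ and free $w$. Let $\mathcal R\subset\mathcal S$ be the reachable subspace of $(A+B_iM,B_iH)$. Then $\eta_i(\tau)\in\mathcal R$ almost surely. Every point of $\mathcal R$ can be steered to zero in $n$ steps subject to (27), with inputs linear in that point.

Put $\mathcal N=\bigcap_{j<n}\ker CA^j$ and $\mathcal W=\mathcal N\cap\mathcal R$. We have $A\mathcal N\subset\mathcal N\subset\mathcal S$. So the zero input is among the above inputs at every $y\in\mathcal W$, and $\mathcal W$ is $A$-invariant.

By (27), $CA^j\eta_i(\tau)$ is a fixed linear combination of $v_i(\tau),\dots,v_i(\tau+j)$. Hence $\eta_i\bmod\mathcal N\in\ell^2$. Since $\mathcal R/\mathcal W$ embeds in the quotient by $\mathcal N$, also $\eta_i\bmod\mathcal W\in\ell^2$. It therefore suffices to prove $\mathcal W\subset\mathcal X_+$. By invariance, this is the same as $\mathcal W\cap\mathcal X_-=0$.

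Let $y\in\mathcal W\cap\mathcal X_-$, and let $T$ be the first time with $r_i(T)\ge0$. Then $\mathbb P(T\ge\tau)=O(\rho_i^\tau)$, because $T\ge\tau$ forces losses at times $L_i,\dots,\tau-1$. Apply zero input before $T$, and then steer $A^Ty$ to zero in $n$ steps. This is a quiet solution of (27) starting at $y$. Its state and input decay exponentially in $L^2$, since $y\in\mathcal X_-$.

Lift this solution to $V_i^\perp\subset\mathbb R^n$. The lift satisfies (26) up to a $V_i$-valued error, which at time $t$ is $\mathcal H_t\vee\Theta_i(t-1)$-measurable and has summable $L^2$ norms. By Step 2, controller $i$ absorbs this error. So it regulates the lift of $y$, which therefore belongs to $V_i$. Hence $y=0$, and $\eta_-\in\ell^2$.

**Step 6: Conclusion.** Suppose (1) is stabilizable. By Step 3, (a) holds and every $e$ is regulated. Subtract the processes $\eta_i$ of the lossy links from a regulating trajectory. The result is the trajectory from $e$ driven by the constant links alone. By Step 5 it is in $\ell^2$ modulo $V$, so (b) follows from Step 1.

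Conversely, suppose (a) and (b) hold. By Step 1 and linearity, the constant links regulate each $e\in\mathbb R^n/V$ with
$$
\sum_\tau\big(\|x(\tau)\|^2+\|v(\tau)\|^2\big)\le c_0|e|^2
$$
for a fixed $c_0\ge1$. By independence, the shifted solution starting from an $\mathcal H_t$-measurable state at time $t$ obeys the same bound in mean square. At some deterministic time within the next $\lceil4c_0\rceil$ steps, the $L^2$ norm of the state has therefore halved. Restarting at each such time gives a quiet solution of the quotient system with $\sum_\tau(\|x(\tau)\|+\|v(\tau)\|)<\infty$.

Given $e\in\mathbb R^n$, lift the solution starting at $e\bmod V$ to $V^\perp$. Its initial error and its errors in (26) are $V$-valued, are $\mathcal H_t$-measurable at time $t$, and have summable $L^2$ norms. Split them linearly into $V_i$-valued parts, and let each lossy controller absorb its part by Step 2. Then $e$ is regulated, and Step 3 shows that (1) is stabilizable. ∎

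## References

[1] Q. Qi, Z. Liu, Q. Zhang, X. Lv. Decentralized control for discrete-time mean-field systems with multiple controllers of delayed information. arXiv:2309.01341, 2023.

[2] J. Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. *SIAM J. Control Optim.* 51 (2013), 2809–2838.

[3] R. Elliott, X. Li, Y.-H. Ni. Discrete time mean-field stochastic linear-quadratic optimal control problems. *Automatica* 49 (2013), 3222–3233.

[4] Y.-H. Ni, X. Li, J.-F. Zhang. Mean-field stochastic linear-quadratic optimal control with Markov jump parameters. *Systems Control Lett.* 93 (2016), 69–76.

[5] Q. Qi, L. Xie, H. Zhang. Linear-quadratic optimal control for discrete-time mean-field systems with input delay. *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2021.3106877.

[6] Q. Qi, L. Xie, H. Zhang. Optimal control for stochastic systems with multiple controllers of different information structures. *IEEE Trans. Automat. Control* 66 (2021), 4160–4175.

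[7] J. Xu, W. Wang, H. Zhang. Stabilization of discrete-time multiplicative-noise system under decentralized controllers. *IEEE Trans. Automat. Control* 67 (2022), 5448–5455.

[8] H. Wang, H. Zhang, L. Li, M. Fu. LQR and stabilization for discrete-time systems with multiplicative noises and input delays. *IEEE Trans. Automat. Control* 69 (2024), 3515–3530.

[9] A. Lamperski, L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica* 58 (2015), 143–151.

[10] N. Matni, A. Lamperski, J. C. Doyle. Optimal two player LQR state feedback with varying delay. arXiv:1403.7790, 2014.

[11] Y. Ouyang, S. M. Asghari, A. Nayyar. Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497, 2018.

[12] R. Radner. Team decision problems. *Ann. Math. Statist.* 33 (1962), 857–881.

[13] O. L. V. Costa, M. D. Fragoso, R. P. Marques. *Discrete-Time Markov Jump Linear Systems.* Springer, 2005.

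[14] H. L. Trentelman, A. A. Stoorvogel, M. Hautus. *Control Theory for Linear Systems.* Springer, 2001.

[15] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[16] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32 (1970), 610–616.
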